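# An exact relaxation of optimal control problems for forward-backward stochastic Volterra integral equations with closed control regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of forward-backward stochastic Volterra integral equations (FBSVIEs) with a closed control region, controlled diffusion and a vector-valued backward state. Such problems can fail to have an optimal control even when the control region is convex and the forward equation is linear. We identify all limits in law of trajectories whose controls are bounded in $L^2$. They are exactly the solutions of a homogenized FBSVIE, driven by a space-time white noise and run on a clock that may stand still. The relaxed problem has the same value as the original one. It has a minimizer if the control region is compact, or if the costs are bounded below and quadratically coercive in the control. We assume that the coefficients are Lipschitz and are continuous in the outer time variable, that the costs are locally Lipschitz with quadratic growth, and that the diffusion and the running cost have continuous, deterministic, homogeneous leading parts at infinity. No convexity, nondegeneracy, monotonicity or differentiability is used.

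## 1. Introduction

Fix $T>0$. Let $W$ be a one-dimensional Brownian motion on a complete probability space, and let $\mathbb F$ be its augmented filtration. For a nonempty closed set $U\subset\mathbb R^l$, denote by $\mathcal U_{ad}$ the set of square integrable predictable processes with values in $U$. The classical stochastic control problem is to minimize an expected cost along
$$dX(t)=b(t,X(t),u(t))\,dt+\sigma(t,X(t),u(t))\,dW(t),\qquad u\in\mathcal U_{ad}.$$
Without convexity, minimizing sequences may oscillate and an optimal control may not exist. The usual remedy replaces $u(t)$ by a probability measure on $U$, and $W$ by a martingale measure. For compact $U$, the enlarged problem has a solution and its value equals the original one [10, 11, 19]; see also [12, 17].

Less is known when a backward equation is added. Buckdahn, Labed, Rainer and Tamer [5] proved existence in the weak formulation for a scalar backward equation in a Markovian setting, under convexity assumptions. Bahlali, Gherbal and Mezerdi [2] treated generators that do not depend on $z$.

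This paper concerns the controlled FBSVIE
$$
\begin{cases}
\displaystyle X(t)=\varphi(t)+\int_0^t b(t,s,X(s),u(s))\,ds+\int_0^t\sigma(t,s,X(s),u(s))\,dW(s),\\[2mm]
\displaystyle Y(t)=\psi(t,X(T))+\int_t^T g(t,s,X(s),Y(s),Z(t,s),u(s))\,ds-\int_t^T Z(t,s)\,dW(s),
\end{cases}\tag{1.1}
$$
with $X\in\mathbb R^n$ and $Y,Z\in\mathbb R^m$, and the cost functional
$$J(u)=\mathbb E\Big[\int_0^T f(s,X(s),Y(s),Z(0,s),u(s))\,ds+h(X(T),Y(0))\Big].\tag{1.2}$$
Wang and Zhang [21] formulated this problem for closed, possibly nonconvex $U$, and derived first order necessary conditions. Global maximum principles for the forward equation appear in [20, 14]. All these results start from an optimal control.

For forward Volterra equations, Cárdenas, Pulido and Serrano [7] proved that relaxed optimal controls exist. They allow singular kernels, but require coercivity of order greater than two, which excludes quadratic control costs. Fontana [13] treated drift control in the weak formulation by Girsanov's theorem. To our knowledge, no solvable problem with the same value as (1.1)–(1.2) has been identified.

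The classical relaxation cannot provide one, for three reasons.

- The process $Z$ can oscillate at times when the control is constant, because later controls may depend on earlier noise in an oscillating way. Measures on $U$ do not record this.
- The process $Z$ can concentrate on short time intervals. Then $Y$ jumps in the limit, and a quadratic term in $Z(0,s)$ puts a price on the jump.
- If $U$ is unbounded, the control can concentrate too, and then $X$ jumps.

One construction handles all three effects. We replace $(1,u,Z)$ by homogeneous coordinates $(w,v,\zeta)=w\cdot(1,u,Z)$. These depend on a new time parameter $\theta\ge0$ and on a label $\alpha\in[0,1]$. With $M$ a white noise in $(\theta,\alpha)$, we substitute
$$ds\ \longrightarrow\ w^2\,d\alpha\,d\theta,\qquad dW\ \longrightarrow\ w\,dM,$$
and we allow $w=0$.

Under hypotheses (H1)–(H3) below, the solutions of the resulting system are exactly the limits of ordinary trajectories with $L^2$-bounded controls (Theorem 3.5). The approximating controls take finitely many values in $U$ and are adapted to the original one-dimensional Brownian motion. Hence the two problems have the same value. The new problem has a minimizer when $U$ is compact, or when the costs are bounded below and quadratically coercive in $u$ (Theorem 3.6).

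Several ingredients come from earlier work. Stretching time is familiar in impulsive and singular control [3, 18, 6], and describing concentrations by homogeneous test functions goes back to [9]. Simulating a martingale measure with one Brownian motion, and extracting randomization from that motion, are known devices [19, 12]. Treating $Z$ as a control is the method of [22, 23] for differential systems and of [15] for Volterra equations. Here it is combined with the C-adapted solutions of [21], for which $Z$ is defined on the whole square. The contribution of this paper is the limit system, together with the proof that it is both closed and attainable.

Section 2 collects notation and known results. Section 3 states the problems and the main results and gives examples. Section 4 contains the proofs.

## 2. Some preliminaries

We write $L^2_{\mathbb F}$ for the space of square integrable predictable processes on $[0,T]$, $\mathbb E_s$ for conditional expectation given $\mathcal F_s$, and $C$ for a constant that may change from line to line.

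Random coefficients are regarded as Borel functions of the path $\omega\in C[0,T]$ of $W$. A function $F(s,\omega)$ is *nonanticipative* if $F(s,\omega)=F(s,\omega(\cdot\wedge s))$.

**Proposition 2.1** ([4]). *Let $p\in\{2,4\}$. For $i=1,2$, let $\xi_i\in L^p(\mathcal F_T)$, and let $G_i(s,z)$ be progressively measurable and $L$-Lipschitz in $z$, with $\int_0^T|G_i(s,0)|ds\in L^p$. Then*
$$\Lambda_i(r)=\xi_i+\int_r^TG_i(s,Z_i(s))\,ds-\int_r^TZ_i(s)\,dW(s)$$
*has a unique $L^p$ solution, and for every $r\in[0,T]$,*
$$\mathbb E\Big[|\Lambda_1(r)-\Lambda_2(r)|^p+\Big(\int_r^T|Z_1-Z_2|^2ds\Big)^{p/2}\Big]\le C\,\mathbb E\Big[|\xi_1-\xi_2|^p+\Big(\int_r^T|G_1-G_2|(s,Z_2(s))\,ds\Big)^p\Big].$$

A *basis* is a filtered probability space $(\Omega',\mathcal G,(\mathcal G_\theta)_{\theta\ge0},\mathbb P)$ satisfying the usual conditions, together with a $(\mathcal G_\theta)$-white noise $M$ on $[0,\infty)\times[0,1]$. Equivalently, $M$ is a cylindrical Wiener process on $L^2(0,1)$. For a predictable field $H(\theta,\alpha)$ we abbreviate
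$$\iint H=\int_0^\infty\!\!\int_0^1H\,d\alpha\,d\theta,\qquad \iint H\,dM=\int_0^\infty\!\!\int_0^1H\,M(d\theta,d\alpha).$$
The space $\mathbb L^2$ consists of the predictable fields with $\|H\|^2=\mathbb E\iint|H|^2<\infty$. Stopping and Chebyshev's inequality give
$$\mathbb P\Big(\Big|\iint H\,dM\Big|>a\Big)\le \frac{\delta}{a^2}+\mathbb P\Big(\iint|H|^2>\delta\Big).\tag{2.1}$$
If $H$ does not depend on $\alpha$, then $\iint H\,dM$ is the Itô integral against the Brownian motion $M([0,\theta]\times[0,1])$. Every Brownian motion has this form on an extension of its probability space.

**Proposition 2.2.** *Let $m_1,m_2,\dots$ be continuous martingales starting from zero, with $\langle m_i,m_j\rangle_\theta=\int_0^\theta\int_0^1H_iH_j\,d\alpha\,d\theta'$ for bounded predictable fields $H_i$. Then an extension of the space carries a white noise $M$ such that $m_i(\theta)=\int_0^\theta\int_0^1H_i\,dM$ for all $i$.*

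This is [8, Theorem 8.2], applied to the $\ell^2$-valued martingale $(c_im_i)_i$ with small constants $c_i>0$. See also [11].

We use the following elementary criterion.

**(UI)** If, for every $\varepsilon>0$, a family of Hilbert space valued random variables lies within $L^2$-distance $\varepsilon$ of a family bounded in $L^4$, then its squared norms are uniformly integrable.

Finally, fix $u_0\in U$ and define the closed cone
$$\widehat U=\operatorname{cl}\{(w,wu):\ w>0,\ u\in U\}\subset[0,\infty)\times\mathbb R^l.$$
A point with $w>0$ belongs to $\widehat U$ exactly when $v/w\in U$. The points $(0,v)\in\widehat U$ form the asymptotic cone of $U$, which is trivial when $U$ is bounded.

## 3. Optimal control problems and their relaxation

Below, $\xi$ stands for those of the variables $(x,y,z,u)$ on which a function depends. All bounds are uniform in $(t,s,\omega)$.

**(H1)** The functions $\varphi,\psi,b,\sigma,g$ are Borel and are defined for all $t,s\in[0,T]$. The function $\varphi$ is nonanticipative in $t$, and $b,\sigma,g$ are nonanticipative in $s$. There are a constant $L$ and a modulus $\rho$ such that each of the five functions satisfies
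$$|F|\le L(1+|\xi|),\qquad |F(\xi)-F(\xi')|\le L|\xi-\xi'|,\qquad |F(t,\cdot)-F(t',\cdot)|\le\rho(|t-t'|)(1+|\xi|).$$

**(H2)** The functions $f,h$ are Borel, $f$ is nonanticipative, and both satisfy
$$|F|\le L(1+|\xi|^2),\qquad |F(\xi)-F(\xi')|\le L(1+|\xi|+|\xi'|)|\xi-\xi'|.$$

Compared with [21], differentiability is dropped, while the conditions imposed there in mean square are imposed here uniformly in $\omega$.

Following [21], we solve the backward equation in the *C-adapted* sense. This means that $Z\in C([0,T];L^2_{\mathbb F})$, that for each $t$ the process
$$\Lambda(t,r)=\psi(t,X(T))+\int_r^Tg(t,s,X(s),Y(s),Z(t,s),u(s))\,ds-\int_r^TZ(t,s)\,dW(s),\quad r\in[0,T],\tag{3.1}$$
is adapted, and that $Y(t)=\Lambda(t,t)$. The function $\eta(t)=\Lambda(t,0)$ is deterministic, and $\eta(0)=Y(0)$.

**Lemma 3.1.** *Let* (H1) *hold. Every $u\in\mathcal U_{ad}$ determines a unique solution $(X^u,Y^u,Z^u,\eta^u)$. For $u$ in a bounded subset of $L^2_{\mathbb F}$,*
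$$
\begin{gathered}
\mathbb E|X^u(t)|^2+\mathbb E|Y^u(t)|^2+|\eta^u(t)|^2+\|Z^u(t,\cdot)\|^2\le C,\\
|\eta^u(t)-\eta^u(t')|+\|Z^u(t,\cdot)-Z^u(t',\cdot)\|\le C\rho(|t-t'|).
\end{gathered}\tag{3.2}
$$
*If $\int_0^T|u|^2ds$ is uniformly integrable over a family of controls, then so is*
$$|X^u(T)|^2+\int_0^T\big(|X^u(s)|^2+|Y^u(s)|^2+|Z^u(0,s)|^2\big)ds.\tag{3.3}$$

*Proof.* Let $p\in\{2,4\}$ and suppose that $\mathbb E(\int|u|^2)^{p/2}<\infty$. Picard iteration solves the forward equation in $L^p$. Given an adapted $Y$ with $\mathbb E\int|Y|^p<\infty$, solve (3.1) for each $t$ by Proposition 2.1. The map $t\mapsto\Lambda(t,t)$ is continuous in $L^p$, and two choices of $Y$ give
$$\mathbb E|\delta\Lambda(t,t)|^p\le C\int_t^T\mathbb E|\delta Y(s)|^pds.$$
So there is a unique fixed point.

Now apply Proposition 2.1 with $r=t$, use Gronwall's inequality, and apply the proposition again with $r=0$. This gives (3.2). It also shows that $(X^u(T),X^u,Y^u,Z^u(0,\cdot))$ is a Lipschitz function of $u$ in the $L^2$ norms, and that (3.3) is bounded in $L^2(\Omega)$ when $\int|u|^2$ is bounded by a constant.

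For the last assertion, replace $u$ by $u_0$ after $\int_0^s|u|^2$ reaches a level $K$. The squared $L^2$ size of this change is at most $C\,\mathbb E[1+\int|u|^2;\ \int|u|^2\ge K]$, which tends to zero uniformly over the family. Criterion (UI) applies. ∎

**Problem (C).** Minimize $J(u)$ over $u\in\mathcal U_{ad}$.

It is useful to read (3.1) forward in time. An *input* is a triple
$$(u,Z,\eta)\in\mathcal U_{ad}\times C([0,T];L^2_{\mathbb F})\times C([0,T];\mathbb R^m).$$
Its *state* consists of $X=X^u$ and the solution $Y$ of the first equation below. The second equation defines its *defect* $R$:
$$
\begin{aligned}
Y(t)&=\eta(t)-\int_0^tg(t,s,X(s),Y(s),Z(t,s),u(s))\,ds+\int_0^tZ(t,s)\,dW(s),\\
R(t)&=\eta(t)-\int_0^Tg(t,s,X(s),Y(s),Z(t,s),u(s))\,ds+\int_0^TZ(t,s)\,dW(s)-\psi(t,X(T)).
\end{aligned}\tag{3.4}
$$
The input $(u,Z^u,\eta^u)$ has state $(X^u,Y^u)$ and defect zero. Conversely, an input with small defect is close to a true solution.

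**Lemma 3.2.** *Under* (H1), *every input satisfies*
$$\mathbb E\int_0^T\big(|Y(s)-Y^u(s)|^2+|Z(0,s)-Z^u(0,s)|^2\big)ds+|\eta(0)-Y^u(0)|^2\le C\sup_t\mathbb E|R(t)|^2.$$

*Proof.* In the first line of (3.4), replace the upper limit $t$ by $r$. The resulting process solves (3.1) with terminal value $\psi(t,X(T))+R(t)$. Proposition 2.1 gives
$$\mathbb E|Y(t)-Y^u(t)|^2+\mathbb E\int_t^T|Z(t,s)-Z^u(t,s)|^2ds\le C\,\mathbb E|R(t)|^2+C\int_t^T\mathbb E|Y(s)-Y^u(s)|^2ds.$$
Apply Gronwall's inequality and then take $t=0$. ∎

To describe concentrations we need the behavior of $\sigma$ and $f$ at infinity.

**(H3)** There are deterministic continuous functions $\sigma^\infty(t,s,u)$ and $f^\infty(s,z,u)$, positively homogeneous of degree one in $u$ and of degree two in $(z,u)$ respectively, with the following property. For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $u\in U$ and all $t,s,z,\omega$,
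$$|\sigma(t,s,0,u)-\sigma^\infty(t,s,u)|\le\varepsilon|u|+C_\varepsilon,\qquad |f(s,0,0,z,u)-f^\infty(s,z,u)|\le\varepsilon(|z|^2+|u|^2)+C_\varepsilon.$$

If $U$ is compact and $f$ is uniformly subquadratic in $z$, then (H3) holds with $\sigma^\infty=0$ and $f^\infty=0$.

For $(w,v)\in\widehat U$ with $w>0$ and for $\zeta\in\mathbb R^m$, put
$$
\begin{aligned}
\hat b&=w^2\,b(t,s,x,\tfrac vw), &\hat\sigma&=w\,\sigma(t,s,x,\tfrac vw),\\
\hat g&=w^2\,g(t,s,x,y,\tfrac\zeta w,\tfrac vw), &\hat f&=w^2f(s,x,y,\tfrac\zeta w,\tfrac vw).
\end{aligned}
$$
For $w=0$, put $\hat b=0$, $\hat g=0$, $\hat\sigma=\sigma^\infty(t,s,v)$ and $\hat f=f^\infty(s,\zeta,v)$.

**Definition 3.3.** A *generalized input* consists of a basis, a $\widehat U$-valued field $(w,v)\in\mathbb L^2$, and functions $\zeta\in C([0,T];\mathbb L^2)$ and $\eta\in C([0,T];\mathbb R^m)$, such that the *clock*
$$S_\theta=\int_0^\theta\!\!\int_0^1w^2\,d\alpha\,d\theta'$$
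satisfies $S_\infty=T$ almost surely. We write $e(t)=(w,v,\zeta(t))$.

By the Dambis–Dubins–Schwarz theorem, the identity $W(S_\theta)=\int_0^\theta\int_0^1w\,dM$ defines a Brownian motion $W$ on $[0,T]$. The random coefficients are evaluated at this path. For Borel $F\ge0$ we have
$$\iint w^2F(S)=\int_0^TF(s)\,ds.\tag{3.5}$$

Call $V\in L^2([0,T]\times\Omega')$ *adapted* if $V1_{[0,S_\theta)}$ is a $\mathcal G_\theta$-measurable element of $L^2(0,T)$ for every $\theta$. Let
$$A_\delta V(s)=\frac1\delta\int_{(s-\delta)^+}^sV(r)\,dr.$$
The process $A_\delta V(S_\theta)$ is continuous and $(\mathcal G_\theta)$-adapted. Inside integrals, $V(S_\theta)$ means $\lim_jA_{1/j}V(S_\theta)$, or zero where this limit does not exist. It is predictable. By (3.5), and because the hatted functions do not depend on $(x,y)$ when $w=0$, the integrals below depend only on the equivalence class of $V$.

Write $\hat b[t],\hat\sigma[t],\hat g[t],\hat f[t]$ for the hatted functions evaluated at $s=S_\theta$, $(x,y)=(X,Y)(S_\theta)$ and $e(t)$. The *state* of a generalized input is the adapted solution of
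$$
\begin{cases}
\displaystyle X(t)=\varphi(t)+\iint1_{\{S\le t\}}\hat b[t]+\iint1_{\{S\le t\}}\hat\sigma[t]\,dM,\\[2mm]
\displaystyle Y(t)=\eta(t)-\iint1_{\{S\le t\}}\hat g[t]+\iint1_{\{S\le t\}}\zeta(t)\,dM,
\end{cases}\qquad t\in[0,T].\tag{3.6}
$$
It exists and is unique by Lemma 4.1. The *defect* and the *random cost* are
$$R(t)=\eta(t)-\iint\hat g[t]+\iint\zeta(t)\,dM-\psi(t,X(T)),\qquad \Gamma=\iint\hat f[0]+h(X(T),\eta(0)).$$

**Definition 3.4.** A *generalized solution* is a generalized input, with its state, such that $R(t)=0$ for all $t$. Its cost is $\widehat J=\mathbb E\Gamma$.

A generalized solution satisfies the backward equation
$$Y(t)=\psi(t,X(T))+\iint1_{\{S>t\}}\hat g[t]-\iint1_{\{S>t\}}\zeta(t)\,dM.$$
Where $w>0$, the system uses the values $(u,Z)=(v/w,\zeta/w)$ simultaneously, with weights proportional to $w^2d\alpha$ and with independent noises. While the clock stands still, $X$ and $Y$ can move as martingales. In real time this movement appears as a jump.

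**Problem (R).** Minimize $\widehat J$ over all generalized solutions.

*Remark 3.1.* Ordinary inputs are generalized ones. Let $a>0$ be predictable with $\int_0^Ta\,ds<\infty$. Let $S$ be the inverse of $s\mapsto\int_0^sa$, extended by the value $T$. Put
$$w_\theta=a(S_\theta)^{-1/2}1_{\{S_\theta<T\}},\qquad v=w\,u(S),\qquad\zeta(t)=w\,Z(t,S).$$
As noise take $B_\theta=\int_0^{S_\theta}\sqrt a\,dW$, continued by an independent Brownian motion after $S$ reaches $T$. By the time change formula, this generalized input has the same $W$, state and defect as $(u,Z,\eta)$. Its random cost is $\int_0^Tf(s,X,Y,Z(0,s),u)\,ds+h(X(T),\eta(0))$. We call it a *parametrization* of $(u,Z,\eta)$.

Let $\Gamma^u$ be the random variable inside the expectation in (1.2). We say that controls $u^k$ *converge* to a generalized solution if
$$\big(W,\ X^{u^k},\ Y^{u^k},\ X^{u^k}(T),\ Y^{u^k}(0),\ \Gamma^{u^k}\big)\longrightarrow\big(W,\ X,\ Y,\ X(T),\ \eta(0),\ \Gamma\big)$$
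in law on $C[0,T]\times L^2(0,T;\mathbb R^{n+m})\times\mathbb R^{n+m+1}$.

**Theorem 3.5.** *Let* (H1)–(H3) *hold.*

(i) *For every generalized solution there are controls $u^k\in\mathcal U_{ad}$ that converge to it and satisfy $J(u^k)\to\widehat J$. Each $u^k$ takes finitely many values, and the variables $\int_0^T|u^k|^2ds$ are uniformly integrable.*

(ii) *Every sequence in $\mathcal U_{ad}$ that is bounded in $L^2_{\mathbb F}$ has a subsequence $u^k$ converging to a generalized solution. If the variables $\int_0^T|u^k|^2ds$ are uniformly integrable, then $J(u^k)\to\widehat J$. If $f$ and $h$ are bounded below, then $\liminf J(u^k)\ge\widehat J$.*

*The controls in* (i), *and the subsequence and its limit in* (ii), *can be chosen independently of $f$ and $h$.*

**Theorem 3.6.** *Let* (H1)–(H3) *hold. Then Problems* (C) *and* (R) *have the same infimum. Assume in addition one of the following:*

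(a) *$U$ is compact;*

(b) *$f\ge c|u|^2-L$ for some $c>0$, and $h\ge-L$.*

*Then Problem* (R) *has a minimizer. Every minimizing sequence of Problem* (C) *has a subsequence converging to a minimizer of Problem* (R), *and every minimizer of Problem* (R) *is the limit of such a sequence.*

The proof also shows how the value depends on the control region.

**Corollary 3.7.** *Assume* (H1)–(H3) *and either* (a) *or* (b). *Let $U_k\subset U$ be nonempty and closed. Suppose that the cones $\widehat U_k$ converge in the sense of Kuratowski to a cone $\mathcal C$ containing a point with $w>0$. Then the values of Problem* (C) *with control regions $U_k$ converge to the minimum of $\widehat J$ over the generalized solutions with $(w,v)\in\mathcal C$.*

The following examples show that each feature of Problem (R) is needed. All of them satisfy (H1)–(H3), and data that are not mentioned are zero. Put $\gamma(x)=\cos(\pi x/2)$. For a generalized solution, $\mathbb E_s$ means conditional expectation given $\mathcal G_{\tau_s}$, where $\tau_s=\inf\{\theta:S_\theta>s\}$.

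*Example 3.1 (the clock has to stop).* Let $T=2$, $n=m=1$, $U=[-1,1]$ and $b=1_{\{s>1\}}u$. With $a(t)=(1-4t)^+$ and $c(t)=t(2t-1)$, take
$$\psi=a(t)\gamma(x)+c(t)x,\qquad g=a(t)1_{(1/4,1)}(s)\,y^+,\qquad J=Y(0).$$
The generator is scalar, convex and nondecreasing in $y$. For $t\ge1/4$ we have $Y(t)=c(t)\mathbb E_tX(2)$, so
$$J=\mathbb E\gamma(X(2))+\mathbb E\int_{1/4}^1\big(c(s)\mathbb E_sX(2)\big)^+ds\ge0.$$
The control $u=1_{\{s>1\}}\operatorname{sgn}(W(1)-W(1-\varepsilon))$ costs at most $\varepsilon$. Hence the infimum is zero.

Suppose that the cost is zero. Then $|X(2)|=1$, so $X(s)=(s-1)X(2)$ and $\mathbb E_sX(2)=X(2)$ for $s>1$. Also $c(s)\mathbb E_sX(2)\le0$ for almost every $s\in(1/4,1)$. Since $c$ changes sign there, $\mathbb EX(2)=0$, and then $\mathbb E_sX(2)=0$ for all $s<1$.

This martingale jumps at time $1$, which is impossible in the Brownian filtration. So Problem (C) has no solution. The same computation shows that every minimizer of Problem (R) satisfies $\iint1_{\{S=1\}}\zeta(1)\,dM=X(2)\ne0$. Its clock therefore stands still at $S=1$.

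*Example 3.2 ($Z$ oscillates while the control does not).* Keep $T$, $U$ and $b$, and let $m=3$. Let $Q$ solve $dQ=\gamma(Q)\,dB$, $Q_0=0$, for a Brownian motion $B$. Then $|Q|<1$ and $c_0=\mathbb E\int_0^1\gamma(Q_s)ds>0$. Take
$$
\begin{gathered}
\psi=(x,0,0),\qquad g=1_{\{s<1\}}\big(0,\ z_1,\ \gamma(y_1)\big),\\
f=1_{\{s<1\}}\Big(u^2+y_2^2+\big||z_1|-\gamma(y_1)\big|\Big),\qquad h=(y_3-c_0)^2.
\end{gathered}
$$
Let $r(\alpha)=\operatorname{sgn}(\alpha-\frac12)$ and $B_\theta=\int_0^\theta\int_0^1r\,dM$. Choose
$$w=1_{\{\theta\le2\}},\qquad v=Q_11_{\{1<\theta\le2\}},\qquad\zeta_1=r\,\gamma(Q_\theta)1_{\{\theta\le1\}},\qquad\zeta_2=0,\qquad\eta=(0,0,c_0),$$
and obtain $\zeta_3$ from the martingale representation of $\int_0^1\gamma(Q_s)ds$. This is a generalized solution with zero cost.

In any generalized solution with zero cost, $Y_2$ vanishes on $[0,1)$. Its continuous finite variation part is then a martingale, hence zero. So $\int_0^1w\zeta_1\,d\alpha=0$ while $S<1$. On the other hand, $|\zeta_1/w|=\gamma(Y_1)$ where $w>0$ and $S<1$, and $\mathbb E\int_0^1\gamma(Y_1)ds=c_0>0$. Thus, on a set of positive measure, $Z_1=\zeta_1/w$ takes two opposite nonzero values at once, while $u=0$. No model in which $Z$ is a function of time, chance and the current control value can reproduce this.

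*Example 3.3 (memory requires a continuum of labels).* Let $T=2$, $n=1$, $U=[0,1]$ and $f=x^2$. Enumerate the pairs of nonnegative integers as $(p_j,q_j)$. Choose nonzero continuous functions $\beta_j$ with disjoint supports in $(1,2)$ and $\sum_j(1+q_j)\|\beta_j\|_\infty<\infty$. Put
$$b=1_{\{s<1\}}\sum_j\beta_j(t)\,s^{p_j}\Big(u^{q_j}-\frac1{q_j+1}\Big).$$
Comparing moments, we see that the cost vanishes exactly when the image of $1_{\{S<1\}}w^2d\alpha\,d\theta$ under $(S,v/w)$ is Lebesgue measure on the unit square. This is achieved by $w=1_{\{\theta\le2\}}$ and $v=\alpha w$. It cannot be achieved by mixing finitely many control values at each instant.

*Example 3.4 (unbounded control regions).* Let $U$ be the union of the two coordinate axes in $\mathbb R^2$, and let $\sigma=u$. Take $f=|u|^2+F(x)$, where $F$ is the distance to the four points $(\pm1,\pm1)$, and $h=-\min(|x|^2,2)$. Condition (b) holds, and
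$$\widehat J=\mathbb E\int_0^TF(X(s))\,ds+\mathbb E\big(|X(T)|^2-2\big)^+.$$
With the clock stopped at zero, run $X_1$ until it reaches $\pm1$, and then do the same with $X_2$. Afterwards use $u=0$. This has zero cost, which no continuous state process achieves.

Since $v_1v_2=0$ on $\widehat U$, every generalized solution satisfies $\mathbb E[X_1(t)X_2(t)]=0$. So a jump to the four corners is admissible, but a jump to the two points $\pm(1,1)$ is not. As with the bi-martingales of [1], admissibility is not a condition on jump sizes alone.

Finally, the regions $U_k=\{0,(\pm k,0),(0,\pm k)\}$ converge to $\{0\}$. By Corollary 3.7 their values tend to $0$, whereas the value for $\{0\}$ is $\sqrt2\,T$. It is the convergence of the cones that matters.

*Remark 3.2.* Merely enlarging the filtration can change the value. Let $T=1$, $U=[-1,1]$, $b=u$, $\psi=x$, $f=z^2$ and $h=y^2-x^2$. Itô's isometry gives $J\equiv0$ on $\mathcal U_{ad}$. Now reveal an independent fair sign at time $1/2$, use the control $0$ before that time and the sign afterwards, and add an orthogonal martingale to the backward equation. Then $Z=0$ and the cost is $-1/4$. Problem (R) avoids this gap because it charges for the randomization through $f^\infty$.

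## 4. Proofs of the main results

We first prove that states and costs depend continuously on generalized inputs. We then approximate generalized inputs by ordinary ones. The last subsection combines these facts with a compactness argument. Hypotheses (H1)–(H3) are in force throughout.

### 4.1. A continuity principle

Call a family of generalized inputs *tame* if $\|v\|$, $\|\zeta(t)\|$ and $|\eta(t)|$ are uniformly bounded, and the functions $\zeta$ and $\eta$ have a common modulus of continuity $\varpi$. We enlarge $\varpi$ so that it dominates $\rho$ and the modulus of $\sigma^\infty$ on $\{|u|\le1\}$. Let $D$ be the set of dyadic multiples of $T$ in $[0,T]$.

Let $V$ be an adapted $\mathbb R^{n+m}$-valued process and let $\chi:[0,T]\to[0,1]$ be Borel. Define
$$\Xi(t,\chi;V)=\begin{pmatrix}\varphi(t)\\ \eta(t)\end{pmatrix}+\iint\chi(S)\begin{pmatrix}\hat b[t]\\-\hat g[t]\end{pmatrix}+\iint\chi(S)\begin{pmatrix}\hat\sigma[t]\\ \zeta(t)\end{pmatrix}dM,$$
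with $V$ in place of $(X,Y)$. Equation (3.6) says that $(X,Y)$ is a fixed point of the map $\mathcal TV(t)=\Xi(t,1_{[0,t]};V)$.

**Lemma 4.1.** *Every generalized input has a unique state. On a tame family, the following hold uniformly.*

(i) *The iterates $\mathcal T^j0$ are bounded in $L^2([0,T]\times\Omega')$ and converge there to $(X,Y)$. Moreover, $\mathbb E|R(t)-R(t')|^2\le C\varpi(|t-t'|)^2$.*

(ii) *Let $t_i=i\delta\in D$ be a partition of $[0,T]$. Let $\chi_i$ be continuous with values in $[0,1]$, equal to $1$ on $[0,t_i]$ and to $0$ on $[t_{i+1},T]$. For $V$ bounded in $L^2$,*
$$\sum_i\mathbb E\int_{t_i}^{t_{i+1}}|\mathcal TV(t)-\Xi(t_i,\chi_i;V)|^2dt\longrightarrow0\qquad\text{as }\delta\to0.$$

*Proof.* Put $N_t^2=w^2(1+|V(S)|^2)+|v|^2+|\zeta(t)|^2$. The integrand of $dM$ is bounded by $CN_t$, and the other integrand by $CwN_t$. Their Lipschitz constants in $V(S)$ are $Cw$ and $Cw^2$. Itô's isometry, the Cauchy–Schwarz inequality and (3.5) give
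$$
\begin{aligned}
\mathbb E|\Xi(t,\chi;V)-\Xi(t,\chi;V')|^2&\le C\,\mathbb E\int_0^T\chi^2|V-V'|^2ds,\\
\mathbb E|\Xi(t,\chi;V)-\Xi(t',\chi;V)|^2&\le C\varpi(|t-t'|)^2\big(1+\|N_t\|^2\big),\\
\mathbb E|\Xi(t,\chi;V)-\Xi(t,\chi';V)|^2&\le C\,\mathbb E\iint|\chi-\chi'|^2(S)\,N_t^2.
\end{aligned}\tag{4.1}
$$
By the last two estimates, $\mathcal TV$ is bounded and right-continuous in $L^2(\Omega')$, so it has a measurable version. On $\{t<S_\theta\}$, the integrands defining $\mathcal TV(t)$ vanish after $\theta$. Hence $\mathcal TV$ is adapted.

The first estimate gives
$$\mathbb E\int_0^T|\mathcal T^jV-\mathcal T^jV'|^2ds\le\frac{C^j}{j!}\,\mathbb E\int_0^T|V-V'|^2ds.$$
This proves existence, uniqueness and uniform convergence of the iterates. The bound for $R$ follows from the second estimate with $\chi=1$ and from (H1) for $\psi$.

By (4.1), the sum in (ii) is at most
$$C\varpi(\delta)^2+C\delta\sum_i\mathbb E\iint1_{[t_i,t_{i+1})}(S)\,N_{t_i}^2.$$
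Fix a finite $\delta'$-dense set $D'\subset[0,T]$, and let $t_i'\in D'$ be nearest to $t_i$. Then
$$N_{t_i}^2\le2\sum_{t'\in D'}N_{t'}^2+2|\zeta(t_i)-\zeta(t_i')|^2.$$
So the second term is at most $C\delta\,\#D'+C\varpi(\delta')^2$. Let $\delta\to0$ and then $\delta'\to0$. ∎

Let $p$ and $q$ be continuous functions on $\widehat U\times\mathbb R^m$, positively homogeneous of degrees two and one respectively. For $t\in D$, the processes
$$I_\theta(p,t)=\int_0^\theta\!\!\int_0^1p(e(t))\,d\alpha\,d\theta',\qquad M_\theta(q,t)=\int_0^\theta\!\!\int_0^1q(e(t))\,dM$$
are called *characteristics* of the generalized input. We regard them as random elements of $C[0,\infty]$.

A sequence of generalized inputs, possibly on different bases, *converges* to a generalized input if it is tame, $\eta^k\to\eta$ uniformly, and every finite collection of characteristics converges jointly in law.

**Proposition 4.2.** *If generalized inputs converge, then $(W^k,X^k,Y^k,X^k(T),\Gamma^k)$ converges in law to $(W,X,Y,X(T),\Gamma)$, and $R^k(t)$ converges in law to $R(t)$ for each $t\in D$.*

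*Proof.* We give the limit the index $k=\infty$.

*Step 1: regular sequences.* The processes $S^k$ and $W^k\circ S^k$ are characteristics. The $W^k$ are Brownian motions, so they are tight. Since $S$ maps $[0,\infty]$ onto $[0,T]$, the pair $(S,W\circ S)$ determines $W$. Hence $W^k$ converges in law jointly with any finite collection of characteristics.

By a *list* $\mathbf r^k$ we mean $(\eta^k,W^k)$ together with finitely many characteristics. Call random elements $\xi^k$, $k\le\infty$, of a separable Banach space *regular* if for every $\varepsilon>0$ there are a list and a continuous map $\Psi$ such that
$$\mathbb P\big(|\xi^k-\Psi(\mathbf r^k)|>\varepsilon\big)<\varepsilon\qquad\text{for all }k\le\infty.$$
Finitely many regular sequences converge jointly in law, and in particular are tight. It follows that a continuous function of finitely many regular sequences is regular. So is any sequence that can be approximated in probability, uniformly in $k$, by regular sequences.

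A Borel function of $W^k$ with values in a separable Banach space is regular. Indeed, all $W^k$ have the same law, and continuous functions are dense for convergence in Wiener measure.

*Step 2: continuous integrands.* Let $\xi^k$ be adapted processes that are regular in $C([0,\infty];\mathbb R^d)$. Let $q(\xi,e)$ be continuous, and positively homogeneous of degree one in $e$. We claim that $\iint q(\xi^k_\theta,e^k(t))\,dM^k$ is regular for $t\in D$.

By tightness, with probability close to one the paths of $\xi^k$ lie in a fixed compact set. We can therefore choose a grid $0=\theta_0<\dots<\theta_N=\infty$, finitely many points $\xi_i$, and a continuous partition of unity $(\pi_i)$, such that on this event
$$\Big|q(\xi^k_\theta,e)-\sum_i\pi_i(\xi^k_{\theta_j})\,q(\xi_i,e)\Big|\le\varepsilon|e|\qquad\text{for }\theta\in(\theta_j,\theta_{j+1}]\text{ and all }e.$$
The variables $\iint|e^k(t)|^2$ have bounded expectations. By (2.1), the integral is approximated in probability, uniformly in $k$, by
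$$\sum_{i,j}\pi_i(\xi^k_{\theta_j})\Big[M^k_{\theta_{j+1}}(q(\xi_i,\cdot),t)-M^k_{\theta_j}(q(\xi_i,\cdot),t)\Big].$$
This sum is regular, which proves the claim. The same argument applies to $\iint p(\xi^k_\theta,e^k(t))$ when $p$ is homogeneous of degree two in $e$.

*Step 3: the coefficients.* Let $V^k$ be adapted and regular in $L^2(0,T)$. Let $\chi$ be continuous and $t\in D$. We claim that $\Xi^k(t,\chi;V^k)$ is regular, and so is $\iint\hat f[0]$ evaluated along $V^k$.

The free terms are regular by Step 1. Each integrand is the homogenization, of degree $r\in\{1,2\}$, of a function $F(s,\omega,x,y,z,u)$ with a deterministic continuous leading part $F^\infty(s,z,u)$ of degree $r$. For $b$ and $g$ we have $r=2$ and $F^\infty=0$. We make three approximations. For stochastic integrals, their errors are controlled by (2.1).

First, replace $V^k$ by $A_\delta V^k$. Tightness in $L^2(0,T)$ implies that $\|A_\delta V^k-V^k\|_{L^2(0,T)}\to0$ in probability, uniformly in $k$. For $r=1$, the quadratic variation of the error is at most $C$ times the square of this norm. For $r=2$, the error is at most this norm times
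$$C\Big(1+\|V^k\|_{L^2(0,T)}+\Big(\iint|e^k(t)|^2\Big)^{1/2}\Big).$$
With $\delta$ fixed, $A_\delta V^k(S^k)$ is adapted and regular in $C[0,\infty]$. Up to an event of small probability it stays in a fixed ball, so only $(x,y)$ in that ball matter.

Second, by (H1)–(H3), we have $|F-F^\infty|\le\varepsilon(|z|+|u|)^r$ for $(x,y)$ in the ball and $(z,u)$ large. Replace $F$ by $F^\infty+\kappa\,(F-F^\infty)$, where $\kappa(z,u)$ is a continuous cutoff with compact support that equals one on a sufficiently large ball. The homogenized integrand changes by at most $C\varepsilon|e|^r$.

Third, regard $F-F^\infty$ as a bounded nonanticipative function of $(s,\omega)$, with values in the continuous functions on the remaining compact set of $(x,y,z,u)$. Approximate it in $L^2(ds\times\text{Wiener measure})$ by a finite sum $\sum_ia_i(s,\omega)G_i(x,y,z,u)$, where the $G_i$ are continuous and the $a_i$ are bounded, continuous and nonanticipative. Let $d(s,\omega)$ be the supremum norm of the difference. By (3.5),
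$$\mathbb E\iint(w^k)^2d(S^k,W^k)^2=\mathbb E\int_0^Td(s,W)^2ds.$$
This is small and does not depend on $k$. It controls the error for both values of $r$.

The integrand now has the form treated in Step 2, with $\xi^k=(S^k,\ A_\delta V^k(S^k),\ (a_i(S^k,W^k))_i)$. The claim follows.

*Step 4: conclusion.* By Step 3 and Lemma 4.1(ii), if $V^k$ is adapted, regular and bounded in $L^2$, then $\mathcal TV^k$ is regular. So all Picard iterates are regular, and Lemma 4.1(i) shows that $(X^k,Y^k)$ is regular.

Step 3 with $\chi=1$ now applies to $X^k(T)$ and to the integrals in $R^k(t)$ and $\Gamma^k$. The restrictions of $\psi(t,\cdot)$ and $h$ to any ball are Borel functions of $W^k$ with values in a space of continuous functions. Hence $\psi(t,X^k(T))$ and $h(X^k(T),\eta^k(0))$ are regular as well. ∎

### 4.2. An approximation procedure

**Proposition 4.3.** *For every generalized input there are ordinary inputs $(u^k,Z^k,\eta)$ on the original probability space with the following properties. Each $u^k$ takes finitely many values. Suitable parametrizations converge to the given generalized input. The variables*
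$$\int_0^T\big(|u^k(s)|^2+|Z^k(t,s)|^2\big)ds,\qquad k\ge1,\ t\in[0,T],\tag{4.2}$$
*are uniformly integrable.*

*Proof.* *Step 1: simple fields.* Interpolate $\zeta$ linearly between finitely many values of $t$. Then $e$ is described by a finite-dimensional field in $\mathbb L^2$.

Approximate $(1-1/k)e$ by a simple field that is constant on cells $(\theta_i,\theta_{i+1}]\times I_j$. Here $0=\theta_0<\dots<\theta_N<\infty$, and $I_1,\dots,I_d$ are equal subintervals of $[0,1]$. The value $e_{ij}$ on a cell is $\mathcal G_{\theta_i}$-measurable and takes finitely many values. It is deterministic for $i=0$, and the field vanishes after $\theta_N$.

Move each value of $(w,v)$ to a nearest point of $\widehat U$, which at most doubles the error. Then, on $[0,\theta_N]$, move it slightly within $\widehat U$ so that $w>0$.

The clock of $(1-1/k)e$ ends at $(1-1/k)^2T$. Taking the errors small enough, we obtain simple fields $e^k$ with
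$$\sup_t\|e^k(t)-e(t)\|\to0,\qquad\mathbb P\Big(\iint(w^k)^2<T\Big)\to1.\tag{4.3}$$
For homogeneous test functions, $p(e^k(t))\to p(e(t))$ in $L^1$ and $q(e^k(t))\to q(e(t))$ in $\mathbb L^2$. So the characteristics of $e^k$ converge uniformly in probability to those of $e$.

The set $\{e^k(t)\}_{k,t}$ is relatively compact in $\mathbb L^2$, so the variables $\iint|e^k(t)|^2$ are uniformly integrable. The functions $\zeta^k$ are equicontinuous.

*Step 2: one Brownian motion.* Fix $k$, and refine the $\theta$-grid without changing $e^k$. Let $e_i=(e_{ij})_j$ and $\Delta M_i=\big(M((\theta_i,\theta_{i+1}]\times I_j)\big)_j$. The vector $\Delta M_i$ is independent of $(e_0,\Delta M_0,\dots,\Delta M_{i-1},e_i)$.

Take a Brownian motion $B$ on an auxiliary space. Divide $(\theta_i,\theta_{i+1}]$ into $d$ equal intervals $J_{ij}$, and let $\Delta B_i$ be the vector of increments of $B$ over them. It has the same law as $\Delta M_i$.

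The bridge of $B$ on the first of all these intervals is independent of all the increments. From this bridge, extract independent uniform variables $\vartheta_1,\vartheta_2,\dots$. Put $\tilde e_0=e_0$. For $i\ge1$, use $\vartheta_i$ to sample $\tilde e_i$ from the conditional law of $e_i$ given $(e_{i'},\Delta M_{i'})_{i'<i}$, evaluated at $(\tilde e_{i'},\Delta B_{i'})_{i'<i}$. By induction,
$$(\tilde e_i,\Delta B_i)_{i<N}\quad\text{has the same law as}\quad(e_i,\Delta M_i)_{i<N}.\tag{4.4}$$
The process $\tilde e^k$ that equals $\tilde e_{ij}$ on $J_{ij}$ is predictable for the filtration of $B$.

By (4.4), the characteristics of $\tilde e^k$ and of $e^k$ have the same joint law at the grid points. Both fields are bounded and $d$ is fixed. So the oscillations of the characteristics between grid points tend to zero in probability with the mesh, uniformly over test functions bounded by one on the unit sphere. Choose the mesh so that these oscillations exceed $1/k$ with probability at most $1/k$.

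The characteristics of $\tilde e^k$ then converge in law to those of $e$. The uniform integrability and equicontinuity from Step 1 carry over by (4.4).

*Step 3: adjusting the clock.* Continue $\tilde e^k$ after $\theta_N$ with the value $(1,u_0,0)$, and set the whole field to zero once its clock reaches $T$. This gives a generalized input. By (4.3) and (4.4), with probability tending to one nothing is cut off before $\theta_N$. The length of the added piece tends to zero in probability. So convergence, tameness and uniform integrability are preserved.

*Step 4: real time.* The clock $S$ of this input increases strictly until it reaches $T$. Define
$$W'(S_\theta)=\int_0^\theta w\,dB,\qquad u^k(S_\theta)=\frac{v_\theta}{w_\theta},\qquad Z^k(t,S_\theta)=\frac{\zeta_\theta(t)}{w_\theta}.$$
Then $W'$ is a Brownian motion on $[0,T]$, and $u^k$ takes finitely many values in $U$.

We check that $u^k$ and $Z^k$ are adapted to $W'$, by induction over the intervals $J_{ij}$ and the added piece. Suppose that an interval starts at parameter $\theta'$ and at real time $s'<T$. Suppose also that $s'$ is a stopping time for $W'$, and that $B|_{[0,\theta']}$ is determined by $W'$ up to $s'$. Then the constant value $(w,v,\zeta)$ on the interval is known at time $s'$, and so is its duration in real time. On the interval,
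$$B_\theta-B_{\theta'}=w^{-1}\big[W'(s'+w^2(\theta-\theta'))-W'(s')\big].$$
So the same properties hold at the start of the next interval.

Thus $u^k$, $Z^k$ and the rate $a=w^{-2}$ are nonanticipative functionals of $W'$. Applying the same functionals to $W$ gives the required inputs and their parametrizations. ∎

### 4.3. Proofs of Theorems 3.5 and 3.6

**Proof of Theorem 3.5(i).** Apply Proposition 4.3 to the given generalized solution. Let $(X^k,Y^k)$, $R^k$ and $\Gamma^k$ be the states, defects and random costs of the resulting inputs. By Proposition 4.2, $R^k(t)\to0$ in probability for each $t\in D$.

We upgrade this to convergence in $L^2$. Put
$$G^k(t)=1+|X^k(T)|+\int_0^T\big(|X^k(s)|+|u^k(s)|+|Z^k(t,s)|\big)ds+\sup_r\Big|\int_0^rZ^k(t,s)\,dW(s)\Big|.$$
The family $\{G^k(t)^2\}_{k,t}$ is uniformly integrable. For all terms but the last, this follows from (4.2) and Lemma 3.1. For the last term, stop when $\int_0^r|Z^k(t,s)|^2ds$ reaches a large level, and use the Burkholder–Davis–Gundy inequalities and (UI).

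By (3.4), $|Y^k(t)|\le CG^k(t)+L\int_0^t|Y^k(s)|ds$. Hence
$$\int_0^T|Y^k(s)|^2ds\le C\int_0^TG^k(s)^2ds,\qquad |R^k(t)|^2\le CG^k(t)^2+C\int_0^TG^k(s)^2ds.$$
Averages of a uniformly integrable family are uniformly integrable. Therefore $\mathbb E|R^k(t)|^2\to0$ for $t\in D$. The equicontinuity in Lemma 4.1(i) gives $\sup_t\mathbb E|R^k(t)|^2\to0$.

We have $X^k=X^{u^k}$. By Lemma 3.2, the $L^2$ distance between $(Y^k,Z^k(0,\cdot),\eta(0))$ and $(Y^{u^k},Z^{u^k}(0,\cdot),Y^{u^k}(0))$ tends to zero. By (H2), $\mathbb E|\Gamma^k-\Gamma^{u^k}|\to0$. Proposition 4.2 now shows that $u^k$ converges to the generalized solution. The variables $\Gamma^{u^k}$ are uniformly integrable by Lemma 3.1 and (H2), so $J(u^k)\to\widehat J$. ∎

**Proof of Theorem 3.5(ii).** *Step 1: normalization.* Write $Z^k=Z^{u^k}$ and $\eta^k=\eta^{u^k}$, and enumerate $D=\{t_1,t_2,\dots\}$. Parametrize $(u^k,Z^k,\eta^k)$ as in Remark 3.1, with
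$$a^k(s)=1+|u^k(s)|^2+\sum_j2^{-j}|Z^k(t_j,s)|^2.$$
By (3.2), these generalized inputs form a tame family, and the variables $\Theta^k=\int_0^Ta^k\,ds$ have boun expectations. The process $\mathbf e^k=(w^k,v^k,(\zeta^k(t_j))_j)$ vanishes after $\Theta^k$. It takes values in the compact metrizable space
$$E=\{(w,v)\in\widehat U:\ w^2+|v|^2\le1\}\times\prod_j\{\zeta_j\in\mathbb R^m:\ |\zeta_j|^2\le2^j\}.$$

*Step 2: passage to the limit.* Let $B^k$ be the noise of the $k$th parametrization, and let $(q_i)$ be dense in $C(E)$. Put
$$\mu^k(d\theta,d\mathbf e)=d\theta\,\delta_{\mathbf e^k_\theta}(d\mathbf e),\qquad m_i^k(\theta)=\int_0^\theta q_i(\mathbf e^k)\,dB^k.$$
The measures on $[0,\infty)\times E$ with Lebesgue first marginal form a compact metrizable space in the vague topology. For each $i$, the martingales $m_i^k$ have uniformly bounded integrands, so they are tight in $C[0,\infty)$. Along a subsequence, $\eta^k\to\eta$ uniformly and $(\Theta^k,\mu^k,(m_i^k)_i)$ converges in law to some $(\Theta,\mu,(m_i)_i)$.

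Let $(\mathcal G_\theta)$ be the usual augmentation of the filtration generated by the restrictions of $\mu$ and the $m_i$ to $[0,\theta]$. All moments are bounded on bounded intervals, so the martingale identities pass to the limit. Thus the $m_i$ are continuous $(\mathcal G_\theta)$-martingales with
$$\langle m_i,m_j\rangle_\theta=\int_{[0,\theta]\times E}q_iq_j\,d\mu.$$

Disintegrate $\mu=d\theta\,\mu_\theta(d\mathbf e)$ with a predictable kernel [7, Lemma 4.2]. A kernel on a Polish space is the image of Lebesgue measure under a jointly measurable map [16, Lemma 3.22]. So there is a predictable field $\mathbf e(\theta,\alpha)=(w,v,(\zeta(t_j))_j)$ whose law under $d\alpha$ is $\mu_\theta$. By Proposition 2.2, an extension of the space carries a white noise $M$ with
$$m_i(\theta)=\int_0^\theta\!\!\int_0^1q_i(\mathbf e)\,dM\qquad\text{for all }i.$$

*Step 3: identification.* The property that $\mathbf e=0$ almost everywhere after $\Theta$ is inherited from the approximations.

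Every homogeneous test function of $(w,v,\zeta_j)$ is continuous on $E$ and vanishes at the origin. Approximating it uniformly by the $q_i$, we see that the characteristics converge jointly in law on bounded intervals. They are constant after the tight times $\Theta^k$, so they converge in $C[0,\infty]$. In particular, $\iint w^2=T$.

Fatou's lemma and (3.2) give
$$\|v\|+\|\zeta(t_i)\|\le C,\qquad\|\zeta(t_i)-\zeta(t_j)\|\le C\rho(|t_i-t_j|).$$
Hence $\zeta$ extends to an element of $C([0,T];\mathbb L^2)$. We have obtained a generalized input to which the parametrizations converge.

Since $R^k=0$, Proposition 4.2 gives $R(t)=0$ for $t\in D$, and Lemma 4.1(i) extends this to all $t$. The limit is therefore a generalized solution. By Proposition 4.2 again, $u^k$ converges to it.

If the variables $\int|u^k|^2$ are uniformly integrable, then so are the $\Gamma^{u^k}$, by Lemma 3.1 and (H2). Hence $J(u^k)\to\widehat J$. If $f$ and $h$ are bounded below, Fatou's lemma gives $\liminf J(u^k)\ge\widehat J$.

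Neither this construction nor that of Proposition 4.3 involves $f$ or $h$. ∎

**Proof of Theorem 3.6.** Remark 3.1 gives $\inf\widehat J\le\inf J$, and Theorem 3.5(i) gives the reverse inequality.

Under (a), the variables $\int|u|^2$ are uniformly bounded on $\mathcal U_{ad}$. Under (b), minimizing sequences are bounded in $L^2_{\mathbb F}$, and $f,h$ are bounded below. In either case, Theorem 3.5(ii) extracts from any minimizing sequence a subsequence whose limit satisfies $\widehat J\le\inf J$. This limit is a minimizer. The last assertion is Theorem 3.5(i). ∎

**Proof of Corollary 3.7.** Since $\mathcal C$ contains a point with $w>0$, there is a convergent sequence $u_{0,k}\in U_k$. The values $J_k$ of the problems with regions $U_k$ are therefore bounded above, and $1/k$-optimal controls are bounded in $L^2_{\mathbb F}$.

Apply the proof of Theorem 3.5(ii) to these controls, along a subsequence realizing $\liminf J_k$. The distance to $\mathcal C$ tends to zero uniformly on the intersection of $\widehat U_k$ with the unit ball. So the limit has $(w,v)\in\mathcal C$, and its cost is at most $\liminf J_k$.

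Conversely, take any generalized solution with $(w,v)\in\mathcal C$. In Step 1 of Proposition 4.3, project onto $\mathcal C$ instead of $\widehat U$. The $j$th simple field has finitely many values, and for all large $k$ these can be moved slightly into $\widehat U_k\cap\{w>0\}$. Let $j=j(k)$ tend to infinity slowly enough, and use $u_{0,k}$ in place of $u_0$ in Step 3. The proof of Theorem 3.5(i) then gives $U_k$-valued controls whose costs tend to $\widehat J$. Hence $\limsup J_k\le\widehat J$. ∎

## 5. Concluding remark

Under (H1)–(H3), Problem (R) is the closure of Problem (C). It contains every limit of trajectories with $L^2$-bounded controls and nothing else, and it has a minimizer under compactness or coercivity. The examples show that this minimizer is in general not an ordinary control.

Some cases are not covered. Continuity in the outer time variable is used in Lemma 4.1, so singular kernels are excluded. Generators that depend on $Z(s,t)$ are also excluded; for them the solution can oscillate in the outer time variable as well. Without (H3), a concentration may depend on the rate at which it occurs, and $(w,v,\zeta)$ need not describe it. Finally, we have not extended the necessary conditions of [21] to the minimizers of Problem (R).
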